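# One-Point Iterative Formulas at Multiple Zeros of Nonlinear Systems: the Optimal Order and a Barrier for Semialgebraic Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterations for $n$ equations in $n$ unknowns that use only the derivatives of order at most $k$ at the current point. We give a closed formula with a positive parameter function that makes no rank decision and has no zero denominator away from the solutions. It converges locally with order at least $k+2-\ell$ at every isolated zero of a holomorphic system with Łojasiewicz exponent $\ell<k+1$. For $n\ge2$ and integer $\ell$, no Borel formula using the same data guarantees a higher one-step order. We then prove that, for $n\ge2$ and every $k$, no semialgebraic formula using these data converges locally linearly at all isolated zeros of real polynomial systems. The same barrier holds for isolated minimizers. The lower bounds do not cover multipoint methods or methods with memory.

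**Keywords:** Nonlinear systems, multiple zeros, Newton method, parameter function, optimal order.

## 1 Introduction

We seek a solution $x^*$ of
$$F(x)=0, \tag{1}$$
where $F$ has $n$ analytic components and $n$ variables. Throughout, an *isolated* zero is one that is isolated in $\mathbb C^n$.

For a single equation $f(x)=0$, Newton's method
$$x^{(j+1)}=x^{(j)}-\frac{f(x^{(j)})}{f'(x^{(j)})} \tag{2}$$
converges locally at zeros of every multiplicity. Write $x^+$ for the iterate that follows $x$. To protect the denominator, Sha and Tan [1] used a parameter function $\tau>0$, together with a predictor $\phi$:
$$x^+=x-\frac{\left(\frac32f'(x)-\frac12f'(\phi(x))\right)f(x)}{\tau(x)f(x)^2+f'(x)^2}. \tag{3}$$
With Newton's predictor, this one formula is cubic at simple zeros and linear at all multiple zeros. Schröder's formula [2], which uses $f,f',f''$, is quadratic at all of them.

For systems, a multiple zero can repel Newton's method [3]. Quadratic convergence can be restored by deflation [4, 5], even without a prescribed tolerance [6]. There are also fast methods for special singularities [7, 8]. These procedures depend on the structure of the singularity, which is either assumed or found by rank tests. We ask how much one fixed formula can achieve.

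Fix $k\ge1$ and let
$$P_x(h)=\sum_{|\alpha|\le k}\frac{\partial^\alpha F(x)}{\alpha!}h^\alpha .$$
A *one-point formula with $k$ derivatives* is an iteration
$$x^+=\Phi(x,P_x). \tag{4}$$

We propose the following one. Fix integers $K,r\ge1$. Let $V$ be the space of polynomials in $h$ of degree at most $K$, with the monomials as an orthonormal basis. Let $S_i$ be multiplication by $h_i$ on $V$, truncated at degree $K$. Let $A(x)$ be the Macaulay matrix whose columns are the components of $h^\beta P_x(h)$, $|\beta|<K$, also truncated at degree $K$. For a positive continuous function $\tau$, put
$$x_i^+=x_i+\frac{\operatorname{tr}(S_iR)}{\operatorname{tr}R},\qquad R=\left(\tau(x)\|F(x)\|^2I+A(x)A(x)^{\mathsf H}\right)^{-r}. \tag{5}$$
The matrix $R$ is positive definite whenever $F(x)\ne0$, and we stop when $F(x)=0$. Real data give real iterates. For real data and $n=k=K=r=1$, formula (5) becomes
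$$x^+=x-\frac{ff'}{(1+2\tau)f^2+(f')^2},$$
which is (3) with $\phi(x)=x$ and parameter function $1+2\tau$.

Let $\mu$ be the multiplicity of an isolated zero $x^*$. Its *Łojasiewicz exponent* is the least $\ell$ for which
$$\|F(x)\|\ge c\|x-x^*\|^\ell \tag{6}$$
holds, with some $c>0$, for all complex $x$ near $x^*$. One has $1\le\ell\le\mu$. We prove three results.

- With suitable $K$ and $r$ depending only on $n$ and $k$, formula (5) has order at least $k+2-\ell$ at every isolated zero with $\ell<k+1$ (Theorem 3).
- For $n\ge2$ and integer $\ell$, no Borel formula (4) guarantees a higher one-step order, even if it is designed for that $\ell$ (Theorem 5).
- For $n\ge2$, no semialgebraic formula (4) is locally linearly convergent at all isolated zeros of real polynomial systems, however large $k$ is (Theorem 6).

The last result concerns whole orbits, so it also applies to formulas that make progress only over many steps. Among semialgebraic one-point formulas, linear convergence at every multiplicity is therefore possible only in dimension one.

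Macaulay matrices were used for multiple zeros by Dayton and Zeng [9]. The closest precursor of (5) is the method of Wu and Zhi [10]. They obtain quadratic convergence from traces of multiplication matrices, after determining the multiplicity structure with a tolerance. The weight $\|F\|^2$ is also the Levenberg–Marquardt parameter of [11]; here it replaces the rank decisions. Theorem 5 extends Traub's bound $k+1$ for simple zeros [12], and uses the principle of indistinguishable problems [13]. Building bad orbits by Hermite interpolation is a familiar device, see [14]. In Theorem 6 a single polynomial system must produce such orbits at all small scales.

Section 2 contains the proofs, and Section 3 gives examples.

## 2 The main results

We need two known lemmas. The first collects standard facts on multiplicities and residues [15, Chapter 5], [16, §5].

**Lemma 1** *Let $P$ be a holomorphic map into $\mathbb C^n$, defined near a closed ball $\overline{\mathcal B}\subset\mathbb C^n$, with no zero on $\partial\mathcal B$. Let $\mathcal A_P$ be the direct sum of the local algebras $\mathcal O_z/(P)$ at its zeros in $\mathcal B$. Zeros are counted with multiplicity, so their number is $\dim\mathcal A_P$.*

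*(a) The number of zeros is constant in a continuous family without zeros on $\partial\mathcal B$. In a holomorphic family of this kind, the sum of the zeros is holomorphic.*

*(b) For a suitable constant $c_n\neq0$, the sum of the Grothendieck residues is*
$$\operatorname{Res}_P(g)=c_n\int_{\partial\mathcal B}\frac{g}{\|P\|^{2n}}\sum_i(-1)^{i-1}\overline{P_i}\bigwedge_{l\ne i}d\overline{P_l}\wedge dh_1\wedge\dots\wedge dh_n .$$
*The pairing $\operatorname{Res}_P(g_1g_2)$ is well defined and nondegenerate on $\mathcal A_P$.*

The second is Puiseux's theorem with parameters [17], applied to $g$ or $1/g$ at a generic parameter.

**Lemma 2** *Let $g(a,u)$ be semialgebraic for $a$ in an open ball and $u>0$. There are a smaller ball $\Omega$, an integer $N\ge1$ and $s_0>0$ such that, on $\Omega\times(0,s_0)$, the function $g(a,s^N)$ is either identically zero or equal to $s^\nu\hat g(a,s)$. Here $\nu\in\mathbb Z$, and $\hat g$ is analytic and nowhere zero near $\overline\Omega\times[-s_0,s_0]$. The same $\Omega,N,s_0$ can be used for finitely many functions.*

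We begin with the order of (5).

**Theorem 3** *Let $F$ be holomorphic near an isolated zero $x^*$ of multiplicity $\mu$ and exponent $\ell$. Put*
$$\theta=K+1-\min\{\mu-1,\ (2n-1)(\ell-1)\},\qquad p=\min\{k+2-\ell,\ 2r,\ \theta,\ 2\theta-2\ell\}.$$
*If $p>1$, then there is a constant $C$ such that (5) satisfies*
$$\|x^+-x^*\|\le C\|x-x^*\|^p$$
*in a full neighborhood of $x^*$. In particular, if $K\ge\min\{2nk+1,\ \mu+k\}$, $2r\ge k+1$ and $\ell<k+1$, this holds with $p=k+2-\ell$.*

**Proof.** Let $e=\|x-x^*\|>0$ be small. Since $p>1$, we have $\ell<k+1$.

*Step 1: the mean of the zeros of $P_x$.* Let $\mathcal B_x=\{h:\|x+h-x^*\|<e\}$ and
$$F_\lambda(h)=F(x+h)+\lambda\bigl(P_x(h)-F(x+h)\bigr).$$
On $\partial\mathcal B_x$ we have $\|h\|\le2e$, so the expression multiplying $\lambda$ is $O(e^{k+1})$. By (6), there is $c_1>0$ such that
$$\|F_\lambda\|\ge\tfrac12ce^\ell\ \text{ on }\partial\mathcal B_x\qquad\text{for }|\lambda|\le c_1e^{\ell-k-1}. \tag{7}$$
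This disk contains $\lambda=1$. By Lemma 1(a), $F_\lambda$ has $\mu$ zeros in $\mathcal B_x$, and their mean $\xi(\lambda)$ is holomorphic.

The function $x+\xi(\lambda)-x^*$ vanishes at $\lambda=0$ and has norm at most $e$. Write $\xi=\xi(1)$. The Schwarz lemma gives
$$\|x+\xi-x^*\|\le c_1^{-1}e^{k+2-\ell}. \tag{8}$$
It remains to show that the step in (5) equals $\xi+O(e^p)$.

*Step 2: the algebra of these zeros.* We have $P_{x^*}(h)-F(x^*+h)=O(\|h\|^{k+1})$. By (6) and Lemma 1(a), in a fixed small closed ball $\overline{\mathcal B}$ about $0$ the map $P_{x^*}$ vanishes only at $0$, with multiplicity $\mu$. Hence, for $x$ near $x^*$, the map $P_x$ has exactly $\mu$ zeros in $\mathcal B$. They are the zeros in $\mathcal B_x$.

Choose monomials $b_1,\dots,b_\mu$ forming a basis of $\mathcal A_{P_{x^*}}$. The matrix $(\operatorname{Res}_{P_x}(b_ib_l))$ is continuous in $x$ and invertible at $x^*$. Therefore the $b_i$ are also a basis of $\mathcal A_{P_x}$. The coordinate vector $\pi_x(g)\in\mathbb C^\mu$ of a polynomial $g$ is the inverse of this matrix applied to $(\operatorname{Res}_{P_x}(gb_i))_i$, so it is continuous in $x$.

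In particular, the commuting matrices $X_i$ of multiplication by $h_i$ are bounded. Their eigenvalues are the coordinates of the zeros. Thus these eigenvalues are $O(e)$, and $\operatorname{tr}X_i=\mu\xi_i$.

For each fixed $\alpha$ with $|\alpha|>K$, we claim that
$$\pi_x(h^\alpha)=O(e^\theta). \tag{9}$$
Computing the residues on $\partial\mathcal B_x$ and using (7) gives the bound $O(e^{|\alpha|+(2n-1)(1-\ell)})$. For a second bound, triangularize all $X_i$ by one unitary matrix. The diagonal parts are $O(e)$ and the strictly upper triangular parts are bounded. A product containing $\mu$ strictly upper triangular factors vanishes, so $\pi_x(h^\alpha)=X^\alpha\pi_x(1)=O(e^{|\alpha|-\mu+1})$. The two bounds prove (9).

Letting $x\to x^*$ in (9) shows that every $b_i$ belongs to $V$. Let $\pi$ be the restriction of $\pi_x$ to $V$. Its matrix contains an identity block, so $\pi^\dagger=\pi^{\mathsf H}(\pi\pi^{\mathsf H})^{-1}$ has norm at most one. The matrix $\Pi=\pi^\dagger\pi$ is an orthogonal projector of rank $\mu$.

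Truncation removes only monomials of degree greater than $K$. So (9) gives $\pi A=O(e^\theta)$ and $\pi S_i=X_i\pi+O(e^\theta)$. Consequently,
$$\Pi A=O(e^\theta),\qquad \operatorname{tr}(S_i\Pi)=\operatorname{tr}(\pi S_i\pi^\dagger)=\mu\xi_i+O(e^\theta). \tag{10}$$

*Step 3: the regularized inverse recovers $\Pi$.* Since $P_{x^*}(0)=0$, the range of $A(x^*)$ consists of all truncations of elements of the ideal $(P_{x^*})$. Its codimension in $V$ is at most $\mu$. By continuity, all but the $\mu$ smallest eigenvalues of $AA^{\mathsf H}$ exceed a constant $c_2>0$. By (10) and the min-max principle, the $\mu$ smallest are $O(e^{2\theta})$.

Let $E$ be the spectral projector for these small eigenvalues. Since $E$ and $\Pi$ have equal rank,
$$\|E-\Pi\|=\|(I-E)\Pi\|\le c_2^{-1/2}\|A^{\mathsf H}\Pi\|=O(e^\theta).$$
The number $\varepsilon=\tau(x)\|F(x)\|^2$ lies between positive multiples of $e^{2\ell}$ and $e^2$. Hence
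$$\varepsilon^rR=\Pi+O\left(e^\theta+e^{2\theta}/\varepsilon+\varepsilon^r\right)=\Pi+O(e^p). \tag{11}$$
By (10), $\operatorname{tr}(S_iR)/\operatorname{tr}R=\xi_i+O(e^p)$. Together with (8), this proves the estimate.

Under the last set of assumptions, $\theta\ge k+2$ and $2r\ge k+2-\ell$. Therefore $p=k+2-\ell$. ∎

A perturbation of size $\delta$ can split $x^*$ into zeros at distance of order $\delta^{1/\ell}$. Formula (5) need not suffer this loss of accuracy.

**Corollary 4** *Assume $p>1$ in Theorem 3. Suppose that (5) is computed from coefficients of $P_x$ with errors at most $\delta$, and that $\delta$ is added to $\tau\|F\|^2$. Then, for small $\delta$ and $x$ near $x^*$,*
$$\|x^+-x^*\|\le C\left(\|x-x^*\|^p+\delta\right).$$

**Proof.** Keep the projector $\Pi$ of the exact data. Now $\Pi A=O(e^\theta+\delta)$, and $\varepsilon$ lies between positive multiples of $e^{2\ell}+\delta$ and $e^2+\delta$. The bound $c_2$ persists. The error in (11) becomes
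$$O\left(e^\theta+\delta+(e^\theta+\delta)^2/\varepsilon+\varepsilon^r\right)=O(e^p+\delta).\qquad∎$$

In one variable, order $k+1$ is attainable at a zero of known multiplicity [12]. In several variables the loss of $\ell-1$ is unavoidable. From now on all data are real, and $\Phi$ takes values in $\mathbb R^n$.

**Theorem 5** *Let $n\ge2$, let $\ell\ge1$ be an integer, and put $p=\max\{k+2-\ell,1\}$. For every Borel formula (4), there is a polynomial system with a real isolated zero $x^*$, of multiplicity and exponent $\ell$, such that*
$$\limsup_{x\to x^*}\frac{\|\Phi(x,P_x)-x^*\|}{\|x-x^*\|^p}>0. \tag{12}$$

**Proof.** If $\ell>k+1$, regard $\Phi$ as a formula with $\ell-1$ derivatives. So we may assume $p=k+2-\ell\ge1$. Write $x=(t,y,x_3,\dots,x_n)$ and consider
$$F_{a,w}=\bigl((t-a)^\ell+y\,w(t,y),\ y,\ x_3,\dots,x_n\bigr),$$
where $a\in\mathbb R$ and $w$ is a polynomial of degree at most $k$. The only zero is $(a,0,\dots,0)$, and it has multiplicity and exponent $\ell$.

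For $0<e,s<1$, put $d=se^p$ and
$$\Delta(t,y)=\sum_{i=0}^{\ell-1}\binom\ell i(-d)^{\ell-i}(t-a)^i(1-y/e)^{k+1-i}.$$
This polynomial vanishes to order $k+1$ at $(a,e)$. Also, $\Delta(t,0)=(t-a-d)^\ell-(t-a)^\ell$. Thus
$$F_{a,w}+(\Delta,0,\dots,0)=F_{a+d,\,w+\omega_a},\qquad \omega_a=\frac{\Delta(t,y)-\Delta(t,0)}{y}.$$
For bounded $a$, the coefficients of $\omega_a$ are $O(s)$ uniformly in $e$, because
$$d^{\ell-i}e^{-(k+1-i)}=s^{\ell-i}e^{(p-1)(\ell-i-1)}\le s .$$
So the map $\Theta(a,w)=(a+d,w+\omega_a)$ moves points of a bounded set by $O(s)$. It also preserves Lebesgue measure.

Suppose the quotient in (12) tends to zero for every $(a,w)$. Its suprema over punctured balls are Lebesgue measurable in $(a,w)$, since projections of Borel sets are measurable. By Egorov's theorem, the convergence is uniform on a compact set $Z$ of positive measure.

Fix $s$ so small that, for all $e$, the set $\Theta(Z)$ lies in a neighborhood of $Z$ of less than twice its measure. Then for every $e$ there is $(a,w)\in Z$ with $\Theta(a,w)\in Z$.

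The two corresponding systems have the same $P_x$ at $x=(a,e,0,\dots,0)$, and both zeros lie within $2e$ of $x$. Their common next iterate is therefore within $o(e^p)$ of both zeros. But the zeros are $se^p$ apart, which is a contradiction as $e\to0$. ∎

Theorem 5 concerns a single step. It leaves open whether a fixed formula could still converge linearly over many steps. Call $x^*$ *rapidly attracting* if both of the following hold.

(i) It is stable: orbits starting sufficiently near $x^*$ remain in any prescribed neighborhood of it.

(ii) There is a neighborhood $U$ such that, for every $p$,
$$\sup_{x^{(0)}\in U}\|x^{(j)}-x^*\|=O(j^{-p}).$$

Local linear convergence means that $\|x^{(j)}-x^*\|\le Cq^j\|x^{(0)}-x^*\|$ near $x^*$, with $q<1$ and with $C,q$ allowed to depend on $F$. It implies (i) and (ii).

A formula is *semialgebraic* if the graph of $\Phi$ is semialgebraic. This permits a bounded number of arithmetic operations, radicals, comparisons, singular value decompositions and exact minimizations of polynomial models. Ties and breakdowns may be resolved by any semialgebraic rule.

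**Theorem 6** *Let $n\ge2$ and $k\ge1$. For every semialgebraic formula (4), there is a real polynomial system with a real isolated zero that is not rapidly attracting. In particular, the formula is not locally linearly convergent there.*

**Proof.** Suppose that all such zeros are rapidly attracting. We first show that the formula must move toward a hypersurface on which $F$ appears to vanish. We then construct a system for which it bounces between two tangent hypersurfaces, making almost no progress.

*Step 1: model systems.* Put $L=k+1$ and $m=4L$. Write $x=(t,y)$ with $t\in\mathbb R^{n-1}$. Suppose that, near $x$,
$$F=(y-\gamma(t))^mW$$
with smooth $\gamma$ and $W$. Let the *data* $a$ be the vector consisting of $t$ and the Taylor coefficients, up to order $k$, of $\gamma$ at $t$ and of $W$ at $x$.

Both $x$ and $P_x$ are polynomial functions of $a$ and $u=y-\gamma(t)$. So the step $x^+-x$ is a semialgebraic function $\Psi(a,u)=(\Psi_t,\Psi_y)$. Define
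$$D\gamma[h]=\sum_{1\le|\alpha|\le k}\frac{\partial^\alpha\gamma(t)}{\alpha!}h^\alpha,\qquad \Xi(a,u)=\Psi_y-D\gamma[\Psi_t].$$

Apply Lemma 2 to $\Xi$ and to the components of $\Psi$, for both signs of $u$. Start from a ball of data on which the entries of $W(x)$ are positive. We obtain $\Omega$ and $N$.

Now fix polynomials $\gamma,W$ of degree at most $k$ whose data at a point $x^*=(t^*,\gamma(t^*))$ are the center of $\Omega$. Translate coordinates so that $x^*=0$. From now on, $u=y-\gamma(t)$ refers to this $\gamma$.

We shall use systems of the form
$$F=Q^2W+Y,\qquad Y=(x_1^B,\dots,x_n^B), \tag{13}$$
where $Q$ is a polynomial with $Q(0)=0$, and $B>\deg(Q^2W)$ is even. The leading forms have no nontrivial common zero. Hence $F$ has finitely many complex zeros, and $0$ is an isolated zero.

Let $\lambda(t)$ be smooth. Wherever $u\ne\lambda$, any system can be written as $F=(u-\lambda)^m\widetilde W$. If $a$ denotes the data of $(\gamma+\lambda,\widetilde W)$, then
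$$x^+-x=\Psi(a,u-\lambda),\qquad u^+-u=\Xi(a,u-\lambda)+D\lambda[\Psi_t]. \tag{14}$$
The second identity uses $\deg\gamma\le k$.

*Step 2: the direction of the step.* We claim that, for $a\in\Omega$, small $s>0$ and $\sigma=\pm1$,
$$\Psi(a,\sigma s^N)=O(s),\qquad \Xi(a,\sigma s^N)=-\sigma s^{\nu_\sigma}g_\sigma(a,s), \tag{15}$$
where $g_\sigma$ is analytic and positive, and $1\le\nu_\sigma\le N$.

Take $Q=u^{2L}$ and $\lambda=0$, so that $\widetilde W=W+Y/u^m$. On the set
$$\mathcal D=\{x\ne0:\ |u|\ge\|x\|^{3N}\},$$
the derivatives of $Y/u^m$ up to order $k$ are $O(\|x\|^{B-k-3N(m+k)})$. For large $B$, the data therefore lie in $\Omega$ at all points of $\mathcal D$ near $0$.

The points $(0,\pm\rho)$ belong to $\mathcal D$. By (i), the steps from them tend to zero with $\rho$. So the exponents given by Lemma 2 for the nonzero components of $\Psi$ are positive. Thus $\Psi=O(s)$ and $\Xi=O(s)$.

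Suppose the assertion about $\Xi$ fails for a sign $\sigma$. Then $\Xi$ vanishes identically, or has sign $\sigma$, or has exponent greater than $N$. In each case,
$$\sigma\,\Xi(a,\sigma s^N)\ge-Cs^{N+1}.$$
Start at $(0,\sigma\rho)$ with $\rho$ small, and write $\sigma u^{(j)}=s_j^N$. By (i), the orbit stays near $0$. As long as it lies in $\mathcal D$, we have
$$s_{j+1}>0,\qquad \frac1{s_{j+1}}\le\frac1{s_j}+C,\qquad \|x^{(j+1)}-x^{(j)}\|\le Cs_j, \tag{16}$$
with $C$ independent of $\rho$.

If the orbit never leaves $\mathcal D$, then $|u^{(j)}|\ge(\rho^{-1/N}+Cj)^{-N}$. This contradicts (ii).

Otherwise, let $J$ be the first exit time and put $d=\|x^{(J)}\|>0$. Then $s_J<d^3$. By (i), $d\to0$ as $\rho\to0$. By (ii) with $p=1$, $J=O(1/d)$. So (16) gives $1/s_j\ge d^{-3}-O(1/d)$, and hence $s_j\le2d^3$, for all $j\le J$. In particular $\rho\le2d^3$, and
$$d\le\rho+C\sum_{j<J}s_j=O(d^2).$$
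This is again a contradiction, and (15) follows.

*Step 3: sending one hypersurface to another.* Put
$$z=t_1,\qquad b=(2k+1)\nu_+\nu_-,\qquad \Gamma_\sigma=\{u=\sigma z^b,\ z>0\}.$$
Fix $\sigma$. For an analytic germ $\kappa(t)$ with $\kappa(0)>0$, set
$$s(t)=z^{b/\nu_\sigma}\kappa(t),\qquad \lambda_\sigma=\sigma\bigl(z^b-s(t)^N\bigr).$$
Since $\nu_\sigma\le N$, the function $\lambda_\sigma$ is divisible by $z^b$. On $\Gamma_\sigma$ we have $u-\lambda_\sigma=\sigma s(t)^N$.

Take one step for the model $(u-\lambda_\sigma)^mW$ from a point of $\Gamma_\sigma$ near $0$. Let $a_0(t)$ be the data of $(\gamma,W)$ at $(t,\gamma(t))$. The data of the model differ from $a_0(t)$ by a multiple of $z^{b-k}$, and $b-k\ge k+1$. Both $s(t)$ and $\Psi$ are divisible by $z^{2k+1}$. Hence $D\lambda_\sigma[\Psi_t]$ and $(z^+)^b-z^b$ are divisible by $z^{b+2k}$.

By (14) and (15), the amount by which the step misses $\Gamma_{-\sigma}$ is therefore
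$$u^++\sigma(z^+)^b=\sigma z^b\left[2-\kappa^{\nu_\sigma}g_\sigma(a_0(t),0)+z^{k+1}\mathcal E_\kappa(t)\right]. \tag{17}$$
Here $\mathcal E_\kappa(t)$ is a fixed function of $t$ and of the derivatives of $\kappa$ at $t$ up to order $k$. It is analytic near $t=0$ for all values of those derivatives.

Define an operator on germs by
$$\mathcal T\kappa=\left(\frac{2+z^{k+1}\mathcal E_\kappa}{g_\sigma(a_0(t),0)}\right)^{1/\nu_\sigma}.$$
If $z^i$ divides $\kappa-\tilde\kappa$, then $z^{i+1}$ divides $\mathcal T\kappa-\mathcal T\tilde\kappa$. So, for any positive integer $M$, the germ $\kappa=\mathcal T^{2M}(1)$ makes the bracket in (17) divisible by $z^{2M}$.

Replace this germ by a Taylor polynomial of sufficiently high degree. Then $\lambda_\sigma$ is a polynomial, and
$$u^++\sigma(z^+)^b=O(z^{2M})\qquad\text{for }\|t\|<2z. \tag{18}$$
The value of $M$ is chosen in Step 5.

*Step 4: one system containing both models.* By Hermite interpolation, there is a polynomial $q(t,v)$, of degree less than $2L$ in $v$, such that
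$$q\equiv(v-\lambda_\sigma/z^b)^{2L}\pmod{(v-\sigma)^L},\qquad\sigma=\pm1.$$
Then $Q=z^{2Lb}q(t,u/z^b)$ is a polynomial with $Q(0)=0$. The polynomial $Q^2-(u-\lambda_\sigma)^m$ vanishes on $\Gamma_\sigma$, together with its derivatives up to order $k$.

Put $c_0=Nb(m+k)+1$. Take $F$ as in (13), with $B\ge2M+k+c_0$, and let $G(x)=\Phi(x,P_x)$. For small $z>0$, consider the tubes
$$\mathcal U_\sigma=\{\|t\|<2z,\ |u-\sigma z^b|<z^{c_0}\}.$$
In $\mathcal U_\sigma$, the number $\sigma(u-\lambda_\sigma)$ lies between positive multiples of $z^{Nb/\nu_\sigma}$. Write $F=(u-\lambda_\sigma)^m\widetilde W$ there. The derivatives of $\widetilde W-W$ up to order $k$ are
$$O\left((|u-\sigma z^b|+z^{B-k})\,z^{-Nb(m+k)}\right). \tag{19}$$
This is $O(z)$, so the data lie in $\Omega$. By (14) and Lemma 2, $G(x)-x$ is an analytic function of the data and of $|u-\lambda_\sigma|^{1/N}$. We obtain three properties on $\mathcal U_\sigma$.

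(a) $G$ is analytic, and $G(x)-x=O(z^{b/\nu_\sigma})=O(z^3)$.

(b) The first and second derivatives of $G$ are $O(z^{-c})$, for an integer $c\ge c_0$ independent of $M$ and $B$. Indeed, derivatives of $F/(u-\lambda_\sigma)^m$ up to order $k+2$ are $O(z^{-Nb(m+k+2)})$, and those of $|u-\lambda_\sigma|^{1/N}$ up to order two are $O(z^{-2Nb})$. The implied constants may depend on $M$ and $B$.

(c) On $\Gamma_\sigma$, the map $G$ satisfies (18). Indeed, by (19), its data there differ from those of the model by $O(z^{2M})$.

*Step 5: slow orbits.* Choose $M=3c+3$, and use the coordinates $(t,w)$ with $w=u-z^b$. Suppose $\|t\|<\frac32z$ and $|w|\le z^M$. By (a)–(c), $G(x)$ lies in $\mathcal U_-$, and $G\circ G$ has second derivatives $O(z^{-3c})$. At $w=0$, the $w$-coordinate of $G\circ G$ is $O(z^{2M-c})$. Taylor's formula therefore gives
$$G\circ G:\ (t,w)\longmapsto\left(t+O(z^3),\ \Lambda(t)w+O(z^{M+3})\right), \tag{20}$$
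where $\Lambda(t)$ is the $w$-derivative of the last coordinate at $w=0$.

The function $\Lambda$ is semialgebraic. So the three conditions $|\Lambda|\le1$, $\Lambda>1$ and $\Lambda<-1$ are described by the signs of finitely many nonzero polynomials in $t$. Choose $\omega$, with $\omega_1=1$ and $\|\omega\|<\frac32$, at which none of their lowest homogeneous parts vanishes. Near $0$, one of the three conditions then holds throughout a narrow cone around the ray through $\omega$.

For small $\rho>0$, put $T=\lfloor1/\rho\rfloor$ and $\zeta=\rho^{M+2}$. Start at $t=\rho\omega$, and let $w_j$ be the $w$-coordinate after $j$ double steps. As long as $j\le T$ and $|w_0|,\dots,|w_j|\le T\zeta$, formula (20) applies. It shows that the current $t$ equals $\rho\omega+O(\rho^2)$, so it stays in the cone, and that
$$|w_{j+1}-\Lambda(t)w_j|\le\zeta .$$

We show that some $w_0$ keeps $|w_j|\le T\zeta$ for all $j\le T$. If $|\Lambda|\le1$, take $w_0=0$. Then $|w_j|\le j\zeta$.

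In the other two cases, we construct nested closed intervals $I_j$ of initial values, beginning with $I_0=[-T\zeta,T\zeta]$. We require that $w_j$ map $I_j$ onto $[-(T-j)\zeta,(T-j)\zeta]$, taking the two extreme values at the endpoints. Given $I_j$, the continuous function $w_{j+1}$ is at least $(T-j-1)\zeta$ at one endpoint and at most $-(T-j-1)\zeta$ at the other. The intermediate value theorem supplies $I_{j+1}$. Take $w_0\in I_T$.

In every case we obtain an orbit that starts at distance $O(\rho)$ from $0$ and satisfies
$$\|x^{(2T)}\|\ge\frac\rho2\ge\frac1{4T}.$$
The system $F$ does not depend on $\rho$. Letting $\rho\to0$ contradicts (ii) with $p=2$. ∎

The number of components of $F$ mattered only for the isolation of the zero. The proof therefore applies to minimization as well.

**Corollary 7** *Let $n\ge2$. Consider a semialgebraic iteration that uses only $x$ and the derivatives at $x$, of order at most $k$, of a scalar function $f$. There is a polynomial $f$ with a strict local minimizer $x^*$ that is not rapidly attracting. Moreover, $f(x^*)=0$ and $x^*$ is an isolated critical point.*

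**Proof.** Repeat the proof with scalar $W$ and $Y=\sum_ix_i^B$. Since $W(0)>0$ and $B$ is even, $0$ is a strict local minimizer of $Q^2W+Y$. The leading forms of its gradient are $Bx_i^{B-1}$, so it has finitely many complex critical points. ∎

Nearly linear convergence at degenerate minimizers is known under fourth-order growth assumptions [18]. Corollary 7 shows that a semialgebraic one-point formula needs some restriction on the degeneracy to guarantee such a rate. We do not know whether Theorem 6 extends to multipoint formulas, which evaluate at additional points as (3) does. Randomized methods and methods with memory also lie outside its scope.

## 3 Numerical results

We first take an example small enough to be worked out exactly. Let $f(x)=x^2$, $\tau=1$, $k=2$, $K=3$ and $r=1$. The columns of $A$ are
$$(x^2,2x,1,0)^{\mathsf T},\qquad(0,x^2,2x,1)^{\mathsf T},\qquad(0,0,x^2,2x)^{\mathsf T}.$$
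Formula (5) becomes
$$x^+=\frac{x^3(4+45x^2+56x^4+20x^6)}{2+32x^2+85x^4+72x^6+20x^8}.$$
Theorem 3 guarantees order two, and the symmetry of this example raises the order to three. Formula (3), with Newton's predictor, gives $x^+=x(\frac32+x^2)/(4+x^2)$. The table lists rounded iterates from $x^{(0)}=0.1$.

| Method | $x^{(1)}$ | $x^{(2)}$ | $x^{(3)}$ |
|---|---|---|---|
| (2) | $5.0\times10^{-2}$ | $2.5\times10^{-2}$ | $1.3\times10^{-2}$ |
| (3) | $3.8\times10^{-2}$ | $1.4\times10^{-2}$ | $5.3\times10^{-3}$ |
| (5) | $1.9\times10^{-3}$ | $1.4\times10^{-8}$ | $5.5\times10^{-24}$ |

For systems, the next table gives the orders guaranteed at the origin by Theorem 3, with $K=2nk+1$ and $2r\ge k+1$. These are proved bounds rather than measured orders.

| System | $\mu$ | $\ell$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Any system with a simple zero | $1$ | $1$ | $4$ | $5$ |
| $(x_1^2,\dots,x_n^2)$ plus terms of degree at least 3 | $2^n$ | $2$ | $3$ | $4$ |
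| $(\frac{29}{16}x_1^3-2x_1x_2,\ x_2-x_1^2)$ | $3$ | $3$ | $2$ | $3$ |

The last system is the example of Griewank and Osborne [3] on which Newton's method fails. The second shows that the number of derivatives needed is governed by $\ell$, which can be much smaller than the multiplicity. The matrix in (5) has order $\binom{n+K}{n}$, so the optimality proved here concerns derivative information and not arithmetic cost.

## References

[1] F. Sha and X. Tan. An iterative formula with a parameter function for solving nonlinear equations. 2011.

[2] E. Schröder. Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. *Math. Ann.*, 2 (1870): 317–365.

[3] A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.*, 20 (1983): 747–773.

[4] G. Lecerf. Quadratic Newton iteration for systems with multiplicity. *Found. Comput. Math.*, 2 (2002): 247–293.

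[5] A. Leykin, J. Verschelde and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.*, 359 (2006): 111–122.

[6] M. Giusti and J.-C. Yakoubsohn. Approximation numérique de racines isolées multiples de systèmes analytiques. arXiv:1809.05446.

[7] K. Lee, N. Li and L. Zhi. Two-step Newton's method for deflation-one singular zeros of analytic systems. arXiv:2305.10803.

[8] M. Karapetyants, V. Kolmogorov and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329.

[9] B. H. Dayton and Z. Zeng. Computing the multiplicity structure in solving polynomial systems. *Proc. ISSAC* (2005): 116–123.

[10] X. Wu and L. Zhi. Determining singular solutions of polynomial systems via symbolic-numeric reduction to geometric involutive forms. *J. Symbolic Comput.*, 47 (2012): 227–238.

[11] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.*, 15 (2001): 239–249.

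[12] J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[13] H. Woźniakowski. Generalized information and maximal order of iteration for operator equations. *SIAM J. Numer. Anal.*, 12 (1975): 121–135.

[14] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20 (2010): 2833–2852.

[15] P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

[16] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.

[17] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32 (1984): 555–560.

[18] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
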